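\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand{\p}{\partial}
\newcommand{\T}{\mathbb T^n}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title[Stability and the order of linearization]{Optimal Stability and the Order of Linearization in Inverse Problems for Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a mean field game on the torus with kinetic Hamiltonian, the total cost at small initial densities is known to determine local, time-independent running and terminal costs that are entire in the density and vanish with it. We find how far this can be made quantitative under a $C^s$ bound in the state variable, with $s>2$ not an integer. Let $\eps$ be the data error and $L=\log(1/\eps)$. At small densities the running cost is H\"older stable, and the optimal modulus for the terminal cost is $L^{-s/2}$.

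We then consider terminal costs $G_0(g(x)m)$, with $G_0$ known and entire, and $g$ unknown and uniformly positive. For zero running cost, the linearizations up to order $N$, unless they all vanish, determine $g$ with the optimal modulus $(\min\{N,L\}L)^{-s/2}$. Thus the nonlinear data double the exponent, although no fixed order of linearization improves it. The lower bound holds for all admissible state-independent Hamiltonians and running costs. For $G_0(z)=z$, dimension at least two and short horizons, the rate $L^{-s}$ is reached up to a power of $\log L$ with any known admissible running cost.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs), which go back to Huang--Malham\'e--Caines \cite{HMC} and Lasry--Lions \cite{LL}, describe the equilibria of a continuum of identical agents. On the torus $\T=\mathbb R^n/\mathbb Z^n$, with costs that depend locally on the population, the value function $u$ and the density $m$ satisfy
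\begin{equation}\label{mfg}
\begin{cases}
-\p_tu-\Delta u+H(x,\nabla u)=F(x,m)&\text{in }\T\times(0,T),\\
\p_tm-\Delta m-\operatorname{div}\big(mH_p(x,\nabla u)\big)=0&\text{in }\T\times(0,T),\\
u(x,T)=G(x,m(x,T)),\quad m(x,0)=m_0(x)&\text{in }\T.
\end{cases}
\end{equation}
Unless stated otherwise, $H(x,p)=\frac12|p|^2$. The inverse problem is to find the running cost $F$ and the terminal cost $G$ from the total cost, that is, from the map
\begin{equation}\label{meas}
\M:m_0\longmapsto u(\cdot,0).
\end{equation}

Liu--Mou--Zhang \cite{LMZ} posed this problem. They proved that $\M$ determines $F$ and $G$ if both are entire in $m$ and vanish at $m=0$. Their proof obtains the $k$-th Taylor coefficients of the costs from the $k$-th linearization of $\M$ at $m_0=0$, in the spirit of \cite{KLU,LLLS}. Uniqueness has since been shown for several populations \cite{RSW}, for state-independent costs under the probability constraint \cite{RSWZ}, and for various boundary measurements; see \cite{LLZ,Ren}. Stability estimates for MFG systems have been derived from Carleman estimates for other unknowns and other data \cite{ILY,KA}. We know of no upper or lower bound for the stability of the recovery of $F$ and $G$ from \eqref{meas}.

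In this paper we determine how much accuracy these measurements allow, and how many linearizations are needed to attain it. Let the costs be bounded in $C^s$ with respect to $x$, let $\eps$ be the error in the data, and put $L=\log(1/\eps)$. We first show that, in the class of \cite{LMZ} and at small densities, $F$ is H\"older stable and the optimal modulus for $G$ is $L^{-s/2}$.

Our main result concerns congestion costs $G(x,m)=G_0(g(x)m)$. The entire profile $G_0$ is known, and the capacity $1/g>0$ is unknown. The first nonzero linearization already determines $g$, so the higher ones add nothing to uniqueness. They do change the stability. For $F=0$, the optimal modulus for the linearizations up to order $N$ is
\begin{equation}\label{law}
\big(\min\{N,L\}\,L\big)^{-s/2},
\end{equation}
up to constants independent of $N$ and $\eps$, as soon as $N$ reaches the order of vanishing of $G_0$. Every fixed order gives the exponent $s/2$, as for the backward heat equation. The full map gives the exponent $s$, and a number of linearizations proportional to $L$ is necessary and sufficient for the rate $L^{-s}$. If $g$ is also real analytic, the full map gives H\"older stability and no fixed order does.

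The lower bound in \eqref{law} holds for all admissible $H$ and $F$ independent of $x$. For $G_0(z)=z$, $n\ge2$ and small $T$, we also prove the upper bound $(\log L/L)^s$ for the full map with any known admissible $F$.

The law \eqref{law} has a simple explanation. A frequency $K$ of $g$ can be probed by $k$ interacting waves of frequency $K/k$. Diffusion damps their product by $e^{-cK^2/k}$, and the smallness of $m_0$ costs a factor $e^{-ck}$. The signal exceeds the noise when $k+K^2/k\lesssim L$. What is measured, however, is a band of frequencies of $g^k$, with $k$ unbounded, and this has to be converted into information on $g$.

Logarithmic lower bounds for inverse problems go back to Mandache \cite{Man}; see Koch--R\"uland--Salo \cite{KRS} for a general theory. Like Mandache's explicit example, ours uses a symmetry. We combine it with a parameter trick in the style of Angenent \cite{Ang}, which treats all orders at once. The closest earlier gain from nonlinearity that we know is due to Lu--Salo--Xu \cite{LSX}: in a linearized Schr\"odinger problem, a power nonlinearity widens the stable frequency band by a constant factor. A rate of the form $(NL)^{-1/2}$ also occurs in the estimation of binomial mixtures \cite{VKVK}. Our upper bounds use the Hopf--Cole variables \cite{Gue}, Ostrowski's overconvergence argument \cite{Rem} and, when $F\neq0$, continuation around a branch point as in singularity analysis \cite{FO}.

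Section 2 states the main results, and Section 3 treats the forward problem. Section 4 contains the examples that give the lower bounds, and Section 5 the matching upper bounds. Section 6 deals with congestion costs in the presence of a running cost.

\section{Preliminaries and Main Results}

\subsection{Notation and basic setting}
Fix $n\ge1$, $T>0$, $M\ge2$ and a non-integer $s>2$. The setting of \cite{LMZ} is $2<s<3$. Function spaces are complex. We write $\|\cdot\|_p$ for the norm of $L^p(\T)$. The norm of $C^s=C^s(\T)$ is the usual one, with $\|1\|_{C^s}=1$, and $B_r$ is the open ball of radius $r$ in $C^s$. We set
\[
Y=C^{s,s/2}(\T\times[0,T]),\qquad E=e^{T\Delta},\qquad e_\xi(x)=e^{2\pi i\xi\cdot x}.
\]
The Fourier coefficients of $f$ are $\hat f(\xi)$, $\xi\in\mathbb Z^n$. The notation $A\asymp B$ means $cB\le A\le CB$.

\begin{defi}
A cost $U(x,z)$ is admissible, written $U\in\mathcal B$, if $z\mapsto U(\cdot,z)$ is entire with values in $C^s$, is real for real $z$, and vanishes at $z=0$. We set
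\begin{align*}
\mathcal B_M&=\{U\in\mathcal B:\ \|U(\cdot,z)\|_{C^s}\le M\text{ for }|z|\le1\},\\
\mathcal C&=\{g\in C^s:\ g\text{ is real},\ g\ge1/M,\ \|g\|_{C^s}\le M\}.
\end{align*}
For $a>0$, the class $\mathcal C_a$ consists of those $g\in\mathcal C$ for which $1/g$ extends holomorphically to $\{\max_i|\operatorname{Im}x_i|<a\}$ with $|1/g|\le M$.
\end{defi}

Admissible Hamiltonians are defined like admissible costs, with $p\in\mathbb C^n$ in place of $z$. For complex $p$, the kinetic Hamiltonian is $\frac12\sum p_i^2$.

\subsection{Inverse problems}
By Theorem \ref{wp} below, $\M$ is holomorphic near $0\in C^s$. Let $\M^N$ be its Taylor polynomial of degree $N$ at $0$, and let $\M^\infty=\M$. Thus $\M^N$ encodes the first $N$ linearizations. For two configurations and $1\le N\le\infty$, put
\[
d_N=\sup\big\{\|\M_1^N(m_0)-\M_2^N(m_0)\|_2:\ m_0\ge0,\ \|m_0\|_{C^s}\le\delta\big\}.
\]

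The a priori data are $n,s,T,M,a$ and the functions that are declared known. Throughout, $\delta\in(0,1)$ is any fixed number below a threshold that depends on these data. The positive constants $c,C,\kappa$ may change from line to line and depend only on the a priori data and $\delta$. The error $\eps$ is small in terms of the same quantities, and $L=\log(1/\eps)$. No constant depends on $N$.

\begin{thm}\label{thmA}
\begin{enumerate}
\item[(a)] There is $r>0$ such that, if $F_j,G_j\in\mathcal B_M$ $(j=1,2)$ and $d_\infty\le\eps$, then for $|z|\le r$,
\[
\|(F_1-F_2)(\cdot,z)\|_\infty\le C\eps^\kappa,\qquad \|(G_1-G_2)(\cdot,z)\|_2\le CL^{-s/2}.
\]
\item[(b)] Let $F_1=F_2=0$. There are $G_1,G_2\in\mathcal B_M$, polynomials in $z$ with positive coefficients, such that $d_\infty\le\eps$ and
\[
\|(G_1-G_2)(\cdot,z)\|_2\ge czL^{-s/2}\qquad\text{for all }z>0.
\]
\end{enumerate}
\end{thm}

Next, let $G_0\not\equiv0$ be a known entire function, real on $\mathbb R$, with a zero of order $N_0\ge1$ at the origin. For known $H$ and $F$, and $G_j(x,z)=G_0(g_j(x)z)$, define
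\[
\omega_N(\eps)=\sup\{\|g_1-g_2\|_\infty:\ g_1,g_2\in\mathcal C,\ d_N\le\eps\}.
\]
Any reconstruction from $\M^N$, given with error $\eps$, has worst-case error at least $\omega_N(\eps)/2$.

\begin{thm}\label{thmB}
Let $F=0$. For all $N_0\le N\le\infty$,
\[
c\big(\min\{N,L\}L\big)^{-s/2}\le\omega_N(\eps)\le C\big(\min\{N,L\}L\big)^{-s/2}.
\]
The lower bound holds for all admissible $H$ and $F$ that are independent of $x$.
\end{thm}

\begin{thm}\label{thmC}
Let $F=0$ and $G_j(x,z)=G_0(g_j(x)z)$.
\begin{enumerate}
\item[(a)] If $g_1\in\mathcal C$, $g_2\in\mathcal C_a$ and $d_\infty\le\eps$, then $\|g_1-g_2\|_\infty\le C\eps^\kappa$.
\item[(b)] If $1\le N\le L$, there are $g_1,g_2\in\mathcal C_a$ with $d_N\le\eps$ and $\|g_1-g_2\|_\infty\ge e^{-C\sqrt{NL}}$.
\end{enumerate}
\end{thm}

The upper bound for $\omega_\infty$ with $F\ne0$ is stated in Section 6, together with its proof.

\section{Well-posedness of the forward problem}

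\subsection{The system with a complex drift}
We need a version of \cite[Theorem 3.1]{LMZ} with explicit dependence on a drift $b\in\mathbb C$. Consider
\begin{equation}\label{drift}
\begin{cases}
-\p_tu-\Delta u+b\,\p_{x_1}u+H(x,t,\nabla u)=F(x,t,m),\\
\p_tm-\Delta m-b\,\p_{x_1}m-\operatorname{div}\big(mH_p(x,t,\nabla u)\big)=0,\\
u(\cdot,T)=G(\cdot,m(\cdot,T)),\quad m(\cdot,0)=m_0.
\end{cases}
\end{equation}

\begin{thm}\label{wp}
Let $H,F,G$ be holomorphic for $\max|p_i|<1$ and $|z|<1$, with values in $Y$, $Y$ and $C^s$ respectively. Suppose that they vanish at the origin and are bounded by $M$. There is $C_0=C_0(n,s,T,M)$ with the following property. Let $\beta\ge0$ and $A=C_0e^{C_0\beta^2}$. If $|b|\le\beta$ and $\|m_0\|_{C^s}<A^{-2}$, then \eqref{drift} has exactly one solution with $\|(u,m)\|_{Y^2}\le A^{-1}$, and
\[
\|(u,m)\|_{Y^2}\le A\|m_0\|_{C^s}.
\]
The solution is Lipschitz in $G$. It is holomorphic in $m_0$, in $b$, and in any parameter on which $H$ and $F$ depend holomorphically.
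\end{thm}

\begin{proof}
Denote by $|\cdot|_\sigma$ the norm of $C^{\sigma,\sigma/2}$. Consider first
\[
\p_tv-\Delta v+V\cdot\nabla v+V_0v=f,\qquad v(\cdot,0)=v_0,
\]
with $|V|_{s-2}+|V_0|_{s-2}\le C(1+\beta)$. Put $D=\|v_0\|_{C^s}+|f|_{s-2}$. Duhamel's formula gives
\[
\|v(t)\|_{C^1}\le CD+C(1+\beta)\int_0^t(t-t')^{-1/2}\|v(t')\|_{C^1}\,dt'.
\]
With the weight $e^{-C'(1+\beta)^2t}$ and $C'$ large, the integral is absorbed. Hence $\sup|v|\le Ce^{C\beta^2}D$. The Schauder estimate for the heat operator \cite[Chapter IV]{LSU} gives $|v|_s\le CD+C(1+\beta)|v|_{s-1}$. By interpolation,
\[
|v|_s\le CD+C(1+\beta)^s\sup|v|\le Ce^{C\beta^2}D.
\]
Existence follows by the method of continuity.

In the linearization of \eqref{drift} at $(0,0)$, the equation for $m$ does not involve $u$. Solving for $m$ and then for $u$, we see that the linearized operator, including the initial and terminal conditions, has an inverse of norm at most $A'=Ce^{C\beta^2}$. The remaining terms are convergent power series in H\"older algebras that start at degree two. On a small ball of radius $\varrho$ in $Y^2$ they have Lipschitz constant $C_1\varrho$, with $C_1\ge1$ independent of $b$. Choose $C_0$ large, so that $A\ge2C_1A'$. Then the Picard map is a $\frac12$-contraction of the ball of radius $A^{-1}$. This gives the solution, its bound and the Lipschitz dependence. The iterates are holomorphic in the parameters and converge uniformly.
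\end{proof}

We take $\delta$ so small that $\M$ is bounded on $B_{8\delta}$. By Cauchy's estimates, the maps $\M^N$ are then bounded on $B_{4\delta}$, uniformly in $N$.

\subsection{Hopf--Cole variables}
For the kinetic Hamiltonian, put $\phi=e^{-u/2}$ and $\psi=me^{u/2}$. Then $m=\phi\psi$, and \eqref{mfg} becomes
\begin{equation}\label{hc}
\p_t\phi+\Delta\phi=\tfrac12F(x,\phi\psi)\phi,\qquad \p_t\psi-\Delta\psi=-\tfrac12F(x,\phi\psi)\psi,
\end{equation}
with $\phi=e^{-G(x,\phi\psi)/2}$ at $t=T$.

We shall use $\psi_0=\psi(\cdot,0)$ as the input. Fix a non-integer $\sigma\in(2,s)$, and let $P$ be one of the maps $\M^N$, $N\le\infty$. Theorem \ref{wp}, applied with $s$ and with $\sigma$, shows that $P$ is Lipschitz near $0$ in both $C^s$ and $C^\sigma$, uniformly in $N$. For $\psi_0$ in a small ball $B_{r_0}$, the map
\[
\varphi\longmapsto\exp\big(-P(\varphi\psi_0)/2\big)
\]
preserves $\{\|\varphi-1\|_{C^s}\le1\}$ and is a $\frac12$-contraction there for both norms. Its fixed point $\Lambda_P(\psi_0)$ is holomorphic in $\psi_0$. For two such maps $P,P'$, the contraction property gives
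\begin{equation}\label{compare}
\|\Lambda_P(\psi_0)-\Lambda_{P'}(\psi_0)\|_{C^\sigma}\le C\big\|(P-P')\big(\psi_0\Lambda_P(\psi_0)\big)\big\|_{C^\sigma}.
\end{equation}
We write $\Lambda=\Lambda_{\M}$. The small solution with $m_0=\psi_0\Lambda(\psi_0)$ has $\psi(\cdot,0)=\psi_0$ and $\phi(\cdot,0)=\Lambda(\psi_0)$.

\section{Instability and discussion on the order of linearization}

Let $K\ge1$ be an integer and $0<\eta\le c_*K^{-s}$. Here $c_*\le\frac12$ is so small that the functions
\[
g^\theta(x)=1+\eta\cos\big(2\pi K(x_1-\theta)\big),\qquad\theta\in\mathbb R,
\]
belong to $\mathcal C$. Two of them are $g^\pm=1\pm\eta\cos(2\pi Kx_1)$.

\begin{prop}\label{lower}
Let $H$ and $F$ be admissible, and let the two terminal costs be $G_0(g^\pm(x)z)$.
\begin{enumerate}
\item[(a)] Suppose that $H$ and $F$ extend to bounded holomorphic functions for $|\operatorname{Im}x_i|<a$, $|p_i|<2$, $|z|<2$. Then $d_N\le Ce^{-cK}$ for all $N\le\infty$.
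\item[(b)] If $H$ and $F$ are independent of $x$, then $d_N\le C\exp(-cK^2/\min\{N,K\})$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $(u,m)$ solve \eqref{mfg} with the coefficient $g^\theta$. Put $b=\theta/T$ and $\mathbf e=(1,0,\dots,0)$. The pair $(u,m)(x+bt\mathbf e,t)$ solves \eqref{drift} with the coefficients
\[
H(x+bt\mathbf e,p),\qquad F(x+bt\mathbf e,z),\qquad G_0(g^+(x)z).
\]
Its values at $t=0$ are unchanged. Let $\mathcal S(\theta,\cdot)$ be the measurement map of this system, and $\mathcal S^N$ its Taylor polynomial in $m_0$. By uniqueness of small solutions, $\mathcal S^N(\theta,\cdot)$ is the map $\M^N$ of $g^\theta$ when $\theta$ is real. It therefore has period $1/K$ in $\theta$. But the new terminal cost does not depend on $\theta$, so Theorem \ref{wp} continues $\mathcal S^N$ to complex $\theta$ with bounds independent of $K$.

Suppose that a Banach-valued function $f$ is holomorphic and bounded by $B$ for $|\theta|<2y$, where $Ky\ge1$, and has period $1/K$ on the real diameter. By the identity theorem it has the same period in the disc. Moving the segment $[0,1/K]$ to $\operatorname{Im}\theta=\pm y$ shows that its $l$-th Fourier coefficient has norm at most $Be^{-2\pi|l|Ky}$. Hence
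\begin{equation}\label{periodic}
\|f(0)-f(1/(2K))\|\le CBe^{-2\pi Ky}.
\end{equation}
We apply this to $f=\mathcal S^N(\cdot,m_0)$ with $\|m_0\|_{C^s}\le\delta$.

In case (a), take $y=a/4$. The map $\mathcal S(\theta,\cdot)$ is bounded on $B_{2\delta}$, so $B\le C$ for all $N$. This proves (a) for $Ky\ge1$, and the remaining values of $K$ are trivial.

In case (b), let $N<\infty$ and $y\ge1$. By Theorem \ref{wp} and Cauchy's estimates, the term of degree $k$ in $\mathcal S(\theta,\cdot)$ is entire in $\theta$. It has norm at most $e^{Cky^2}$ for $|\theta|<2y$. Thus \eqref{periodic} gives
\[
d_N\le C\exp(C_2Ny^2-2\pi Ky).
\]
If $\pi K\ge C_2N$, the choice $y=\pi K/(C_2N)$ gives $d_N\le Ce^{-cK^2/N}$. Otherwise $K^2/N\le CK$, and the same bound follows from (a). Together with (a), this proves (b).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thmB} and of Theorem \ref{thmC}(b)]
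Take
\[
K=\big\lceil C\sqrt{\min\{N,L\}L}\,\big\rceil
\]
with $C$ large. Then $d_N\le\eps$ by Proposition \ref{lower}(b), while $\|g^+-g^-\|_\infty=2\eta$. For Theorem \ref{thmB}, choose $\eta=c_*K^{-s}$. For Theorem \ref{thmC}(b), choose $\eta=c_*K^{-s}e^{-2\pi aK}$. Then $|g^\pm-1|\le\frac12$ in the strip, so $g^\pm\in\mathcal C_a$.
\end{proof}

In the full class $\mathcal B_M$ one can do worse, by choosing costs for which the higher interactions cancel in the Hopf--Cole variables.

\begin{proof}[Proof of Theorem \ref{thmA}(b)]
Let
\[
G_*(z)=-2\log\frac{1+\sqrt{1-4z}}2=\sum_{k\ge1}\frac1k\binom{2k}{k}z^k.
\]
Take $\eta=c_*K^{-s}$ and $G_\pm(x,z)=G_*(\gamma g^\pm(x)z)$. For a small fixed $\gamma>0$, the series for $G_\pm$ converges absolutely in $C^s$ on $|z|\le1$, and the sum of the norms of its terms is at most $M$. So Theorem \ref{wp} applies.

At $t=T$ we have $\phi^2-\phi+\gamma g^\pm m=0$, that is, $\phi=1-\gamma g^\pm\psi$. Since $F=0$, the functions $\varphi_\pm=e^{-\M_\pm(m_0)/2}$ satisfy
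\[
\varphi_\pm=1-\gamma E\big(g^\pm E(m_0/\varphi_\pm)\big).
\]
As $|\xi|^2+|\xi\pm K\mathbf e|^2\ge K^2/2$, the operator $E(g^+-g^-)E$ has norm at most $e^{-2\pi^2TK^2}$ on $L^2$. Therefore
\[
\|\varphi_+-\varphi_-\|_2\le C\delta\|\varphi_+-\varphi_-\|_2+Ce^{-2\pi^2TK^2}.
\]
The functions $\varphi_\pm$ are close to $1$, so $d_\infty\le\eps/2$ for $K=\lceil C\sqrt L\,\rceil$.

Let $G_1,G_2\in\mathcal B_M$ be the Taylor polynomials of $G_+,G_-$ of a common degree. If the degree is large, then $d_\infty\le\eps$ by the Lipschitz dependence on $G$. All coefficients of $G_*$ are positive, so $|G_1-G_2|\ge2\gamma z|g^+-g^-|$ for $z>0$. Finally, $\|g^+-g^-\|_2=\sqrt2\,\eta\ge cL^{-s/2}$.
\end{proof}

\begin{rmk}
For the profile $G_0(z)=G_*(\gamma z)$, the same example gives $\omega_\infty(\eps)\ge cL^{-s/2}$. So the upper bound in Theorem \ref{thmB} can fail if $G_0$ is only holomorphic near the origin. The hypothesis that the profile is entire affects the stability exponent, although only small densities are observed.
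\end{rmk}

\section{Proofs of the upper bounds in Theorems \ref{thmA}--\ref{thmC}}

\subsection{Higher-order linearization}
Let $\Lambda^{[k]}$ be the homogeneous term of degree $k$ of $\Lambda$. Note that the costs $G_0(g(x)z)$, $g\in\mathcal C$, lie in a fixed class $\mathcal B_{M'}$.

\begin{lem}\label{transfer}
Let $F_j,G_j\in\mathcal B_M$ and $d_N\le\eps$. Then, for all integers $1\le k\le N$,
\[
\|(\Lambda_1^{[k]}-\Lambda_2^{[k]})(\psi_0)\|_\infty\le C^k\eps^\kappa\|\psi_0\|_{C^s}^k.
\]
If $N=\infty$, then also $\|\Lambda_1-\Lambda_2\|_\infty\le C\eps^\kappa$ on $B_{r_0}$, for a small fixed $r_0$.
\end{lem}

\begin{proof}
Let $P_j=\M_j^N$ and $f\in B_{\delta/4}$. The functions
\[
f_1=\operatorname{Re}f+\delta/4,\qquad f_2=\operatorname{Im}f+\delta/4,\qquad f_3=\delta/4
\]
are nonnegative. The $L^2$-valued function $(P_1-P_2)(\sum\lambda_if_i)$ is holomorphic and bounded for $|\lambda_i|<2$, and has norm at most $\eps$ on $[0,\frac12]^3$. Apply the two-constants theorem in each variable and evaluate at $(1,i,-1-i)$. This gives $\|(P_1-P_2)(f)\|_2\le C\eps^\kappa$. Interpolation with the $C^s$ bound gives the same estimate in $C^\sigma$, with a smaller $\kappa$.

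By \eqref{compare}, $\|\Lambda_{P_1}-\Lambda_{P_2}\|_\infty\le C\eps^\kappa$ on $B_{r_0}$. For finite $N$, \eqref{compare} also gives $\Lambda_{P_j}-\Lambda_j=O(\|\psi_0\|_{C^s}^{N+1})$, so these maps have the same terms of degree at most $N$. Cauchy's estimates complete the proof.
\end{proof}

\subsection{Recovery of the congestion coefficient}
In this subsection $F=0$. Put $\chi(z)=ze^{G_0(z)/2}$, and define the germ $\Gamma(w)=\sum c_kw^k$ by
\[
\Gamma(\chi(z))=e^{-G_0(z)/2}.
\]
At $t=T$ we have $g\psi=\chi(gm)$, and hence $\phi=\Gamma(g\psi)$. Therefore
\begin{equation}\label{explicit}
\Lambda^{[k]}(\psi_0)=c_kE\big(g^k(E\psi_0)^k\big).
\end{equation}
We first show that sufficiently many of the $c_k$ are not too small.

\begin{lem}\label{gaps}
There is $A\ge1$ such that, for every real $N\ge N_0$, some integer $k\in[N/A,N]$ satisfies $|c_k|\ge e^{-Ak}$.
\end{lem}

\begin{proof}
We have $c_{N_0}\ne0$, which takes care of any bounded range of $N$. So it suffices to find $A$ such that every $N\ge A$ admits $k\in[N/A,N]$ with $|c_k|\ge e^{-N}$. Suppose that this fails. Then for each integer $A\ge2$ there is $N_A\ge A$ with $|c_k|<e^{-N_A}$ for all $k\in[N_A/A,N_A]$. Put
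\[
p_A(w)=\sum_{k<N_A/A}c_kw^k,\qquad q_A=p_A\circ\chi-e^{-G_0/2}.
\]
The entire functions $q_A$ satisfy $|q_A|\le Ce^{-N_A}$ on a fixed small disc. On any disc $|z|\le R$ they satisfy $|q_A|\le C_Re^{C_RN_A/A}$. By the three-circles theorem, $q_A\to0$ on all of $\mathbb C$ as $A\to\infty$.

Thus $\chi(z)p_A(\chi(z))\to z$ for every $z$, and $\chi$ is injective. An injective entire function is affine, so $\chi(z)=z$. This contradicts $G_0\not\equiv0$.
\end{proof}

Call $k\geq1$ \emph{good} if $|c_k|\ge e^{-Ak}$. Let $k\le N$ be good and $d_N\le\eps$. Write $\xi\in\mathbb Z^n$ as $\xi_1+\dots+\xi_k$, with $\xi_i\in\mathbb Z^n$ and $|\xi_i|\le|\xi|/k+\sqrt n$. Polarize the estimate of Lemma \ref{transfer}, which costs a factor $k^k/k!\le e^k$. Then insert $e_{-\xi_1},\dots,e_{-\xi_k}$ and integrate over $\T$. By \eqref{explicit},
\begin{equation}\label{moments}
\big|\widehat{(g_1^k-g_2^k)}(\xi)\big|\le\eps^\kappa\exp\big(C(k+|\xi|^2/k)\big).
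\end{equation}

The values of $g^k$ range over a factor $e^{Ck}$, so a Fourier truncation of $g^k$ does not directly give an estimate for $g$. We test instead against a nonnegative polynomial that cancels this variation to first order at a point. Below, $y$ ranges over $[-\frac12,\frac12]^n$.

\begin{lem}\label{tilt}
Let $B\ge1$ and $b\in\mathbb R^n$ with $|b|\le B$. There is a positive trigonometric polynomial $R$ such that
\[
-C|y|^2\le\log R(y)+b\cdot y\le-B|y|^2.
\]
Its degree, its coefficients and $C$ are bounded in terms of $n$ and $B$.
\end{lem}

\begin{proof}
Let $q(y)=\sum_i\big(\frac{b_i}{2\pi}\sin2\pi y_i+B'\sin^2\pi y_i\big)$. For large $B'$ we have $B|y|^2\le q-b\cdot y\le C|y|^2$. Take an integer $D\ge2\|q\|_\infty$ and put $R=(1-q/D)^D$. Then $-q-q^2/D\le\log R\le-q$, and $|q|\le C|y|$.
\end{proof}

\begin{lem}\label{powers}
For $g_1,g_2\in\mathcal C$ and integers $K\ge k\ge1$,
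\[
\|g_1-g_2\|_\infty\le CK^{-s}+e^{CK}\max_{|\xi|\le CK}\big|\widehat{(g_1^k-g_2^k)}(\xi)\big|.
\]
\end{lem}

\begin{proof}
Let $f=\log(g_1/g_2)$ and $\eta=\|f\|_\infty\asymp\|g_1-g_2\|_\infty$. After exchanging $g_1$ and $g_2$ if necessary, $f(x_0)=\eta$ for some $x_0$. Then $\nabla f(x_0)=0$. Interpolation gives $\|D^2f\|_\infty\le C\eta^{1-2/s}$, so
\[
f(x_0+y)\ge\eta-C\eta^{1-2/s}|y|^2.
\]
The functions $v_\tau=\log g_2+\tau f$, $0\le\tau\le1$, are bounded in $C^2$ and have the same gradient $b$ at $x_0$. Lemma \ref{tilt}, with $B$ large, therefore gives one polynomial $R$ such that, for all $\tau$,
\[
e^{-Ck|y|^2}\le w_\tau(y):=R(y)^ke^{k(v_\tau(x_0+y)-v_\tau(x_0))}\le1.
\]

Let $J$ be the Jackson kernel, that is, $\prod_i(\sin\pi Ky_i/\sin\pi y_i)^4$ normalized to have integral one. It satisfies $\int J|y|^2\le CK^{-2}$. By Jensen's inequality, $\int Jw_\tau\ge e^{-Ck/K^2}\ge c$. Hence either $\eta\le CK^{-s}$, and we are done, or
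\[
\int Jw_\tau f(x_0+y)\,dy\ge c\eta-C\eta^{1-2/s}K^{-2}\ge c\eta/2.
\]
In the second case we use $g_1^k-g_2^k=kf\int_0^1e^{kv_\tau}d\tau$ to obtain
\[
\int JR^k\,(g_1^k-g_2^k)(x_0+y)\,dy\ge cM^{-k}\eta.
\]
The trigonometric polynomial $JR^k$ has degree at most $CK$ and coefficients bounded by $C^k$. The lemma follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thmB}]
Let $\tau>0$ be a small constant and $N'=\min\{N,\tau L\}$. By Lemma \ref{gaps} there is a good $k\in[N'/A,N']$. Put $K=\lceil\sqrt{\tau kL}\,\rceil$. Then
\[
k\le K\le K^2/k\le4\tau L,\qquad K^2\ge c\min\{N,L\}L.
\]
Lemma \ref{powers} and \eqref{moments} give $\|g_1-g_2\|_\infty\le CK^{-s}+\eps^\kappa e^{C\tau L}$, with $C$ independent of $\tau$. Fix $\tau$ so that $C\tau\le\kappa/2$. The last term is then at most $\eps^{\kappa/2}\le CL^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}(a)]
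Put $q=g_1/g_2$, and let $k$ be good. Expand
\[
\int(q^k-1)=\int(g_1^k-g_2^k)\,g_2^{-k}
\]
by Parseval's identity. The Fourier coefficients of $g_2^{-k}$ are bounded by $M^ke^{-2\pi a|\xi|}$. For $|\xi|\le Bk$ we use \eqref{moments}, and for $|\xi|>Bk$ we use $|g_1^k-g_2^k|\le M^k$. With a large constant $B$, this gives
\[
\Big|\int q^k-1\Big|\le\eps^\kappa e^{Ck}+Ce^{-k}.
\]
Choose good integers $k'\in[\tau L/A,\tau L]$ and $k\in[k'/(2A),k'/2]$, with $\tau$ a small constant. Both $\int q^k$ and $\int q^{k'}$ are then $1+O(\eps^\kappa)$, with a new $\kappa$. By H\"older's inequality,
\[
\int(q-1)^2\le\int(q^k-1)^2\le\Big(\int q^{k'}\Big)^{2k/k'}-2\int q^k+1\le C\eps^\kappa.
\]
Interpolation with the $C^s$ bound gives the estimate in $L^\infty$.
\end{proof}

\subsection{Simultaneous recovery of the two costs}

\begin{proof}[Proof of Theorem \ref{thmA}(a)]
We use the solutions $(\phi_j,\psi_j)$ with constant input $\psi_0=\mu\in\mathbb C$, where $|\mu|\le r<r_0/2$. They are bounded in $Y$ and satisfy
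\[
\phi_j=1+O(|\mu|),\qquad\psi_j=\mu+O(|\mu|^2).
\]
The constants in the terms absorbed below do not depend on $r$.

\emph{Step 1: the running cost.} Drop the index $j$. Let $(p,q)$ be the derivative of $(\phi,\psi)$ with respect to $\psi_0$ in the direction $e_\xi$, $\xi\ne0$. By \eqref{hc},
\[
\p_tp+\Delta p=Vp+\beta q,\qquad\p_tq-\Delta q=-V'p-Vq,\qquad q(0)=e_\xi,
\]
where
\[
\beta=\tfrac12F_z(x,m)\phi^2,\qquad V=\tfrac12(F+mF_z)=O(r),\qquad V'=\tfrac12F_z\psi^2=O(r^2).
\]
The terminal condition gives $|p(T)|\le C|q(T)|$. Put $\lambda=4\pi^2|\xi|^2$ and $\tilde q=q-e^{-\lambda t}e_\xi$. Duhamel's formula yields
\[
\sup|\tilde q|\le Cr\big(\lambda^{-1}+\sup|\tilde q|+\sup|p|\big),\qquad
\sup|p|\le C\big(\lambda^{-1}+\sup|\tilde q|+r\sup|p|\big).
\]
For small $r$, both suprema are therefore $O(\lambda^{-1})$.

Let $|\zeta|\le|\xi|/2$ and $\lambda'=4\pi^2|\xi+\zeta|^2\asymp\lambda$. Since $\beta$ is Lipschitz in $t$,
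\begin{align*}
\hat p(\xi+\zeta,0)&=e^{-\lambda'T}\hat p(\xi+\zeta,T)-\int_0^Te^{-\lambda't}\widehat{(Vp+\beta q)}(\xi+\zeta,t)\,dt\\
&=-\frac{\hat\beta(\zeta,0)}{\lambda+\lambda'}+O(\lambda^{-2}).
\end{align*}
Lemma \ref{transfer} and Cauchy's estimate give $\|p_1(0)-p_2(0)\|_\infty\le C|\xi|^s\eps^\kappa$. So $f=(\beta_1-\beta_2)(\cdot,0)$ satisfies
\[
|\hat f(\zeta)|\le C\big(|\xi|^{s+2}\eps^\kappa+|\xi|^{-2}\big).
\]
This also holds for $|\zeta|>|\xi|/2$, because $f$ is bounded in $C^2$. Convolution with the Jackson kernel gives $\|f\|_\infty\le C(K^n\sup|\hat f|+K^{-1})$. Optimizing in $\xi$ and $K$, we find $\|f\|_\infty\le C\eps^\kappa$.

The values $\phi_j(\cdot,0)$ also differ by $O(\eps^\kappa)$. Hence
\[
\big|\p_z(F_1-F_2)\big(x,m_1(x,0)\big)\big|\le C\eps^\kappa.
\]
For fixed $(x,t)$, the function $\mu\mapsto m_1(x,t)=\mu+O(|\mu|^2)$ is holomorphic. By Rouch\'e's theorem, it takes every value $|z|\le r/4$ on the disc $|\mu|<r/2$. Integration from $z=0$ proves the estimate for $F$.

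\emph{Step 2: the terminal cost.} Decrease $r$, so that $m_1$ and $m_2$ stay in the disc where the estimate for $F$ holds. Now put $p=\phi_1-\phi_2$, $q=\psi_1-\psi_2$ and $w(t)=\|p(t)\|_2+r^{-1}\|q(t)\|_2$. Then $q(0)=0$, $\|p(0)\|_2\le C\eps^\kappa$ and, by \eqref{hc},
\[
\|\p_tp+\Delta p\|_2+r^{-1}\|\p_tq-\Delta q\|_2\le Crw+C\eps^\kappa.
\]
Let $\Pi$ be the projection onto the modes with $4\pi^2|\xi|^2\le\lambda$, where $\lambda\geq1$. We apply Duhamel's formula from $t=0$ to $q$ and $\Pi p$, and from $t=T$ to $(1-\Pi)p$. Over a time $t$, the three propagators have norms at most $1$, $e^{\lambda t}$ and $e^{-\lambda t}$. Thus $W=\sup_te^{\lambda(T-t)}w(t)$ satisfies
\[
W\le Ce^{\lambda T}\eps^\kappa+\|(1-\Pi)p(T)\|_2+CrW.
\]
Since $p(T)$ is bounded in $C^s$, Jackson's theorem bounds the middle term by $C\lambda^{-s/2}$. With $r$ small and $\lambda=\kappa L/(2T)$, we get $w(T)\le CL^{-s/2}$.

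At $t=T$, consider
\[
D(x,\mu):=(G_1-G_2)(x,m_1)=u_1-u_2+G_2(x,m_2)-G_2(x,m_1).
\]
We have shown that $\|D(\cdot,\mu)\|_2\le CL^{-s/2}$ for $|\mu|\le r$. By Rouch\'e's theorem as above and Cauchy's formula, for $|z|\le r/4$,
\[
|(G_1-G_2)(x,z)|^2\le\sup_{|\mu|\le r/2}|D(x,\mu)|^2\le C\int_0^{2\pi}|D(x,re^{i\theta})|^2\,d\theta.
\]
Integration in $x$ completes the proof.
\end{proof}

\section{Inverse Problems for MFGs with General Running Costs}

When $F\ne0$, formula \eqref{explicit} is no longer available. The next theorem shows that the gain in the exponent does not depend on it.

\begin{thm}\label{thmD}
Let $n\ge2$, let $F\in\mathcal B$ be known, and let $G_0(z)=z$. There is $T_0=T_0(n,s,M,F)>0$ such that, for each $0<T\le T_0$,
\[
\omega_\infty(\eps)\le C\Big(\frac{\log L}{L}\Big)^s.
\]
If $F$ is independent of $x$, then $\omega_\infty(\eps)\ge cL^{-s}$, and $\omega_N(\eps)\ge c(NL)^{-s/2}$ for every finite $N$.
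\end{thm}

The lower bounds are contained in Theorem \ref{thmB}. For the upper bound, we continue the measurements to complex inputs at which the terminal condition has a branch point at one chosen state $x_0$.

\subsection{The system with terminal data of order one}
In terms of $v=-\frac e2g\psi(\cdot,T)$, the terminal condition reads $\phi=\exp(v\phi/e)$. It is solved by
\[
\phi=\Theta(v):=e^{-W(-v/e)}=\sum_{k\ge0}\frac{(k+1)^{k-1}}{k!}\Big(\frac ve\Big)^k,
\]
where $W$ is the principal branch of the Lambert function. We use the following standard facts \cite{Lam}. The function $\Theta$ is holomorphic in $\mathbb C\setminus[1,\infty)$ and continues across $(1,\infty)$ from either side. Near $1$ it is a holomorphic function of $\sqrt{1-v}$ with nonzero linear term.

Define $\Xi$ by $\Xi'=v\Theta'$ and $\Xi(0)=0$. On bounded subsets of the slit plane, $\Theta$ is bounded and
\begin{equation}\label{branch}
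|\Theta^{(k)}(v)|+|\Xi^{(k)}(v)|\le C_k|1-v|^{1/2-k},\qquad k\ge1.
\end{equation}
Since the Taylor coefficients are positive, we also have $\Xi^{(k)}(v)\asymp(1-v)^{1/2-k}$ on $[0,1)$ for each $k\ge2$.

Let $T\le1$ and $\nu=T^{1/4}$. Except in Step 3 and in the last paragraph of the proof below, the constants of this section do not depend on $T$.

\begin{lem}\label{bulk}
Let $B\ge1$, and let $T$ be small in terms of $B$ and $F$. For continuous $\psi_0,\phi_T$ of modulus less than $B$, the Duhamel form of \eqref{hc}, with $\psi(0)=\psi_0$ and $\phi(T)=\phi_T$, has a unique continuous solution bounded by $2B$. It is holomorphic in the data, and real for real data. The map $\N(\psi_0,\phi_T)=\psi(T)-E\psi_0$ has the following properties.
\begin{enumerate}
\item[(i)] From the ball of radius $B$ in $(C^{1/2})^2$ into $C^2$, it is bounded by $C\nu$ and has Lipschitz constant $C\nu$.
\item[(ii)] If $1/p=\sum_l1/p_l\le1$ and $0\le1/p-1/q\le3/(2n)$, then
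\[
\|D^k\N[f_1,\dots,f_k]\|_q\le C_k\nu\prod_l\|f_l\|_{p_l}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The two Duhamel operators have norm at most $T$ on $L^\infty_tL^p_x$ and on $L^\infty_tC^{1/2}_x$. Since $F$ is entire, the contraction principle gives the solution, and its Lipschitz dependence on the data in $C^{1/2}$. Differentiate the integral equations $k$ times. Induction and H\"older's inequality bound the $k$-th derivatives of $\phi$, $\psi$ and $F(x,\phi\psi)\psi$ in $L^\infty_tL^p_x$ by $C_k\prod\|f_l\|_{p_l}$. Finally,
\[
\N=-\frac12\int_0^Te^{(T-t)\Delta}\big(F(x,\phi\psi)\psi\big)\,dt,
\]
and $e^{t\Delta}$ has norm at most $Ct^{-3/4}$ both from $C^{1/2}$ to $C^2$ and from $L^p$ to $L^q$.
\end{proof}

All data used below are bounded by a priori constants, and we fix $B$ accordingly. From now on $p=2n/3$. Since $n\ge2$, we have $1<p<n$. In particular $|y|^{-1}\in L^p$, and $D\N$ extends to a map from $(L^p)^2$ to $C(\T)$ of norm at most $C\nu$.

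\subsection{Proof of Theorem \ref{thmD}}
Let $g_1,g_2\in\mathcal C$ and $d_\infty\le\eps$. Put $d=g_1-g_2$. We may assume that $\eta:=\|d\|_\infty=d(x_0)>0$. By Theorem \ref{thmA}(a) and interpolation, $\eta\to0$ uniformly as $\eps\to0$. Write $x=x_0+y$ with $y\in[-\frac12,\frac12]^n$, and set
\[
a_\tau=-\tfrac e2(g_2+\tau d)\quad(0\le\tau\le1),\qquad h=c_0\eta^{2/s},\qquad\alpha=\tfrac14\min\{1,s-2\}.
\]
The small constant $c_0$ is chosen in Step 4. Since $2(1+\alpha)<s$, we have $\eta=o(h^{1+\alpha})$.

\medskip
\emph{Step 1: a solution that branches at $x_0$.} Lemma \ref{tilt} gives $R$ such that $v^0=g_2R(y)/g_2(x_0)$ satisfies $v^0\ge c$ and $1-v^0\asymp|y|^2$. For real $f\in C^2$, put
\begin{gather*}
\mathcal Jf=f(x_0)+\sum_i\p_if(x_0)\frac{\sin2\pi y_i}{2\pi},\\
v_f=v^0+a_0(f-\mathcal Jf),\qquad\psi_f=E^{-1}(v^0/a_0-\mathcal Jf).
\end{gather*}
Here $E^{-1}$ acts on trigonometric polynomials of bounded degree, and $v_f=a_0(E\psi_f+f)$.

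On a small ball of $C^2$ we have $1-v_f\asymp|y|^2$, $|\nabla v_f|\le C|y|$ and
\[
|v_f-v_{f'}|+|y||\nabla(v_f-v_{f'})|\le C|y|^2\|f-f'\|_{C^2}.
\]
By \eqref{branch}, the map $f\mapsto\Theta(v_f)$ is then bounded and Lipschitz into $C^{0,1}$. By Lemma \ref{bulk}(i), $f\mapsto\N(\psi_f,\Theta(v_f))$ is a contraction of this ball for small $T$. Its fixed point is $O(\nu)$ in $C^2$. It gives a real trigonometric polynomial $\psi_*$ and a real function $v_*$ with
\[
v_*=a_0\big(E\psi_*+\N(\psi_*,\Theta(v_*))\big),\qquad v_*\ge c,\qquad1-v_*\asymp|y|^2.
\]
Let $D\N_*$ be the derivative of $\N$ at $(\psi_*,\Theta(v_*))$. Since $\|\Theta'(v_*)\|_p\le C$, the linear equation
\[
w=a_0\big(E\psi_*+D\N_*[(\psi_*,\Theta'(v_*)w)]\big)
\]
has a real continuous solution with $\|w-v_*\|_\infty\le C\nu$. In particular $w\asymp1$.

\medskip
\emph{Step 2: continuation around the branch point.} Let
\[
\Omega=\{\lambda:\ h/4<|\lambda|<2,\ |\arg\lambda|<\pi-|\lambda|^\alpha\}.
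\]
For $\lambda\in\Omega$ and $0\le\tau\le1$ we solve
\begin{equation}\label{veq}
v=a_\tau\big((1-\lambda)E\psi_*+\N((1-\lambda)\psi_*,\Theta(v))\big).
\end{equation}
By Lemma \ref{bulk}, this yields a solution of \eqref{hc} with input $(1-\lambda)\psi_*$ and terminal cost $(g_2+\tau d)m$. We seek
\[
v=v_*-\lambda w+\zeta,\qquad\|\zeta\|_\infty\le\gamma|\lambda|^{1+\alpha},
\]
with a small constant $\gamma$, and write \eqref{veq} as $\zeta=\Phi(\zeta)$.

Every such $v$ stays at distance at least $c|\lambda|^{1+\alpha}$ from $[1,\infty)$. Outside the set $I=\{|y|^2\le C|\lambda|\}$, it also satisfies $\operatorname{Re}(1-v)\ge c|y|^2$. Since $|I|^{1/p}\le C|\lambda|^{3/4}$,
\[
\|\Theta'(v)\|_p\le C+C|\lambda|^{3/4-(1+\alpha)/2}\le C.
\]
So $\Phi$ has Lipschitz constant $C\nu$.

To estimate $\Phi(0)$, put $f=\Theta(v_*-\lambda w)-\Theta(v_*)$. On $I$ we have $|f|\le C|\lambda|^{1/2}$. Outside $I$ we have $|f|\le C|\lambda|/|y|$ and $|f+\lambda\Theta'(v_*)w|\le C|\lambda|^2/|y|^3$. Hence
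\[
\|f\|_\infty\le C|\lambda|^{1/2},\qquad\|f\|_p\le C|\lambda|,\qquad\|f+\lambda\Theta'(v_*)w\|_p\le C|\lambda|^{5/4}.
\]
Expand $\N$ to first order at $(\psi_*,\Theta(v_*))$. The remainder is $O(\nu|\lambda|^{3/2})$, by Lemma \ref{bulk}(ii) with $(p_1,p_2)=(\infty,p)$. The equations for $v_*$ and $w$ then give
\[
\|\Phi(0)\|_\infty\le C\nu|\lambda|^{5/4}+C\eta.
\]
For small $T$ and $\eta$, the map $\Phi$ is therefore a contraction of our ball into the ball of half its radius. By the implicit function theorem, the solution $v$ is holomorphic in $\lambda$ and smooth in $\tau$. It is real for real $\lambda$.

\medskip
\emph{Step 3: smallness of the continued data.} Define
\[
U(\lambda)=\int_{\T}\psi_*\,\big(\phi|_{\tau=1}-\phi|_{\tau=0}\big)(x,0)\,dx,\qquad\lambda\in\Omega.
\]
For two solutions $(\dot\phi,\dot\psi)$ and $(\phi',\psi')$ of the linearization of \eqref{hc}, the integral $\int(\dot\phi\psi'-\phi'\dot\psi)\,dx$ does not depend on $t$. This follows from the linearized equations in Section 5.3, and holds for Duhamel solutions by Fourier expansion. We apply it to the derivatives in $\tau$ and $\lambda$. At $t=0$ we have $\psi=(1-\lambda)\psi_*$, and at $t=T$ we have $\phi=\Theta(v)$ and $\psi=v/a_\tau$. The result is
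\begin{equation}\label{identity}
U(\lambda)=\frac e2\int_0^1\!\!\int_{\T}\frac{d}{a_\tau^2}\,\p_\lambda\Xi(v)\,dx\,d\tau.
\end{equation}

We have $|U|\le C_1$ in $\Omega$. For $\lambda$ near $1$, the small solutions of Section 3 also satisfy \eqref{veq}, with $\zeta=O(\nu)+O(|1-\lambda|)$. They therefore coincide with those of Step 2. By Lemma \ref{transfer}, $|U|\le C\eps^\kappa$ on a fixed disc about $1$.

Let $b(\lambda)=\operatorname{Re}(\lambda^{1/2}+A\lambda^{1/2+\alpha})$. On the curves $|\arg\lambda|=\pi-|\lambda|^\alpha$,
\[
b(\lambda)=|\lambda|^{1/2+\alpha}\big(\tfrac12-A\sin\alpha\pi+o(1)\big)\qquad\text{as }\lambda\to0.
\]
Fix $A$ large and then $\lambda_0$ small, so that $b<0$ on these curves for $0<|\lambda|\le\lambda_0$. The set $\{\lambda\in\Omega:|\lambda|=\lambda_0,\ b\ge0\}$ is compact in the fixed domain $\Omega\cap\{|\lambda|>\lambda_0/2\}$. On this set $\log|U/C_1|\le-cL$, by the two-constants theorem. On $|\lambda|=h/4$ we have $b\le\frac23\sqrt h$. The maximum principle now gives
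\[
\log|U/C_1|\le-cL\big(b-\tfrac23\sqrt h\big)\qquad\text{in }\Omega\cap\{|\lambda|<\lambda_0\}.
\]
For $|\lambda-h|\le h/4$ we have $b\ge\sqrt{3h/4}$. By Cauchy's estimates,
\begin{equation}\label{Uup}
|U^{(j-1)}(h)|\le C_jh^{1-j}e^{-cL\sqrt h},\qquad j\ge1.
\end{equation}

\medskip
\emph{Step 4: concentration at $x_0$.} Let $j\ge2$ be the least integer with $2j-1>n$. At $\lambda=h$, put
\[
v_i=\p_\lambda^iv,\qquad\Theta_i=\p_\lambda^i\Theta(v),\qquad\rho=(h+|y|^2)^{1/2},\qquad Z=h^{(n+1)/2-j}.
\]
Then $v>0$, $1-v\asymp\rho^2$ and $\int\rho^{1-2j}\asymp Z$. Cauchy's estimate for $\zeta$ gives $v_1=-w+O(h^\alpha)$, so $-v_1\asymp1$. We claim that, as $h\to0$,
\begin{equation}\label{claim}
\big\|\p_\lambda^j\Xi(v)-\Xi^{(j)}(v)v_1^j\big\|_1\le(C\nu+o(1))Z.
\end{equation}

For $\mu\ge0$, define
\[
[f]_\mu=\sup_{0\le\beta\le\min\{\mu,n\}}h^{(\mu-\beta)/2}\|f\|_{n/\beta}.
\]
We write $f\in\mathcal O(\mu)$ if $[f]_\mu\le C|\log h|^C$. These norms decrease in $\mu$, and H\"older's inequality gives $[ff']_{\mu+\mu'}\le[f]_\mu[f']_{\mu'}$. Since $\rho\ge\sqrt h$ and $\int\rho^{-n}\le C|\log h|$, we have $\rho^{-\mu}\in\mathcal O(\mu)$. Interpolation between $L^\infty$ and $L^p$ gives $[\rho^{-1}]_{3/2}\le C$. By Lemma \ref{bulk}(ii),
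\begin{equation}\label{gain}
\big[D^k\N[f_1,\dots,f_k]\big]_{\mu-3/2}\le C\nu\prod_l[f_l]_{\mu_l}\qquad\text{if }\sum_l\mu_l\le\mu\text{ and }\tfrac32\le\mu\le n.
\end{equation}

Clearly $v_1\in\mathcal O(0)$ and $\Theta_1\in\mathcal O(1)$. We show by induction that
\begin{equation}\label{ind}
v_i\in\mathcal O(2i-\tfrac52),\qquad\Theta_i\in\mathcal O(2i-1)\qquad(2\le i<j).
\end{equation}
Let $2\le i\le j$, and assume \eqref{ind} for the smaller indices. By the chain rule, $\Theta_i-\Theta'(v)v_i$ is a sum of terms
\begin{equation}\label{terms}
\Theta^{(k)}(v)\,v_{i_1}\cdots v_{i_k},\qquad k\ge2,\quad i_1+\dots+i_k=i.
\end{equation}
By \eqref{branch}, each term lies in $\mathcal O(2i-1)$. If $k<i$, then some $i_l\ge2$, and the term lies in $\mathcal O(2i-\frac32)$.

Differentiating \eqref{veq}, we see that $v_i/a_\tau$ is the sum of $D\N[(0,\Theta_i)]$ and of terms
\begin{equation}\label{terms2}
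D^k\N[f_{i_1},\dots,f_{i_k}],\qquad k\ge2,\quad i_1+\dots+i_k=i.
\end{equation}
Here $f_1=(-\psi_*,\Theta_1)$ and $f_l=(0,\Theta_l)$ for $l\ge2$. Thus $f_l\in\mathcal O(2l-1)$ for $l<i$, and the orders of the factors add up to at most $2i-2$. If $i<j$, then $2i-1\le n$, and \eqref{gain} gives
\[
[v_i]_{2i-5/2}\le C\nu[\rho^{-1}]_{3/2}[v_i]_{2i-5/2}+C|\log h|^C.
\]
For small $T$ the first term on the right is absorbed, and \eqref{ind} follows.

Now let $i=j$, and let $p'$ be the exponent conjugate to $p$. The term \eqref{terms} with $k=j$ is $O(Z)$ in $L^1$. Those with $k<j$ are $O(h^{1/4}|\log h|^CZ)$ in $L^1$. Since $2j-2\ge n$, Lemma \ref{bulk}(ii) with $\sum1/p_l=1$ shows that the terms \eqref{terms2} are $O(h^{1/2}|\log h|^CZ)$ in $L^{p'}$. Using $\|\rho^{-1}\|_p\le C$, we obtain
\[
\|v_j\|_{p'}\le C\nu\|\Theta_j\|_1+o(Z),\qquad\|\Theta_j\|_1\le CZ+C\|v_j\|_{p'}.
\]
Hence $\|\Xi'(v)v_j\|_1\le C\|v_j\|_{p'}\le(C\nu+o(1))Z$. The bounds for \eqref{terms} also hold with $\Xi$ in place of $\Theta$. This proves \eqref{claim}.

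The main term in \eqref{claim} has a fixed sign, since $(-1)^j\Xi^{(j)}(v)v_1^j\asymp\rho^{1-2j}$. By interpolation, $d\ge\eta-C\eta^{1-1/(2s)}|y|^{1/2}$. As $2j-\frac32>n$,
\[
\int|y|^{1/2}\rho^{1-2j}\,dy\le Ch^{1/4}Z=Cc_0^{1/4}\eta^{1/(2s)}Z.
\]
We differentiate \eqref{identity} $j-1$ times and obtain
\[
|U^{(j-1)}(h)|\ge\big(c-Cc_0^{1/4}-C\nu-o(1)\big)\eta Z.
\]
Fix $c_0$ and $T_0$ small. Since $Z\ge1$, the right side is at least $c\eta/2$ for small $\eps$.

Finally, we compare this with \eqref{Uup} and use $\eta=(h/c_0)^{s/2}$. We get $L\sqrt h\le C\log(1/h)$. So either $h\le L^{-2}$ or $\sqrt h\le C\log L/L$. In both cases $\eta\le C(\log L/L)^s$. \qed

\begin{rmk}
We do not know whether the factor $(\log L)^s$, or the restrictions $n\ge2$ and $T\le T_0$, are needed in Theorem \ref{thmD}. By Theorem \ref{thmB}, none of them is needed when $F=0$.
\end{rmk}

\end{document}
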